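# A Short Convergence Proof for Clustered Federated Learning Based on Momentum Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Xie, Xing, Zhang and Ma stated an exponential convergence theorem for clustered federated learning based on momentum gradient descent (CFL-MGD). We give a short, self-contained proof. One energy inequality and one application of Markov's inequality control all clusters in all rounds together. The published theorem makes two assertions: an explicit error bound, and the decay of that bound with the sample size. The first holds for every momentum coefficient, but only because the bound contains a term that does not decay. We remove that term and prove the second assertion, with the published step size and number of rounds, in an explicit range of momentum coefficients. An example shows that the second assertion is false without such a restriction. With a smaller step size, the same proof gives the decaying bound for every momentum coefficient in $[0,1)$.

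**Keywords:** clusters; federated learning; momentum gradient descent; convergence analysis

## 1. Introduction

In federated learning (FL), clients train models together while keeping their data on their own devices. A single model serves them poorly when their data distributions differ. Clustered FL therefore maintains several models and learns which clients should share each of them.

Reference [2] introduced the IFCA algorithm, in which each client selects the model with the smallest local loss and returns a gradient for it. Zhao et al. [1] added a momentum buffer to each client and called the method CFL-MGD. Their main result ([1], Theorem 1) states that every model approaches its target at an exponential rate, up to a statistical error.

The proof in [1] estimates the distance to the target one round at a time. It separates correctly and incorrectly assigned clients, first for the gradients and then for the momentum. Each round and each cluster require five applications of Markov's inequality, one of Hoeffding's inequality, and several union bounds. Moreover, treating the momentum as an error leaves a term that does not decrease with the sample size.

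We instead keep the momentum inside an energy function and show that the whole trajectory stays in a geometrically shrinking region. Our contributions are the following:

- We prove convergence from three short lemmas. Chebyshev's and Markov's inequalities are each used once. We need no concentration of cluster sizes and no union bound over rounds.
- We obtain an error radius with two terms in place of seven, and both tend to zero with the sample size.
- We show that the decay claimed in [1] needs a restriction on the momentum coefficient $\beta$. For equal clusters, our restriction on $1-\beta$ is optimal up to a constant factor in the worst case.

Section 2 reviews earlier work, and Sections 3 and 4 describe the setting and the algorithm. Section 5 contains the results and lemmas, Section 6 gives the counterexample, and Section 7 concludes. Appendix A combines the lemmas, and Appendix B treats a variant of the algorithm.

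## 2. Related Work

### 2.1. FL and Data Heterogeneity

Clustering by smallest loss was proposed in [2,3]. Reference [2] contains the simplest earlier proof of this type that we know. It covers $\beta=0$ by iterating a one-round contraction, and Reference [1] follows the same scheme. The use of Chebyshev's inequality in our Lemma 1 comes from these two papers. Reference [4] analyzed clustering with momentum for a different algorithm, which does not assign clients by their losses.

### 2.2. Momentum Method

The heavy-ball method and its analysis on quadratics are due to Polyak [5]. Energies formed from the objective gap and the squared velocity are classical, and our Lemma 3 is a perturbed version of the calculation in ([6], Theorem 4). References [7,8] showed that the method can cycle on smooth, strongly convex functions, and Reference [9] characterized the tunings for which it converges uniformly on this class.

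We also borrow a device from the local analysis of stochastic gradient methods [10,11]: accumulate the errors while the iterates remain near the solution, and apply Markov's inequality to the total. We use it with geometric weights. No theorem from the works above is invoked in our proofs.

## 3. Preliminaries

There are $m$ clients, partitioned into $P\ge2$ unknown nonempty clusters $C_1^*,\dots,C_P^*$. All data points are independent, and those of a client in $C_p^*$ have distribution $D_p$. For a loss $f(\chi;y)$ with $\chi\in\mathbb R^d$, define

$$\phi_p(\chi)=\mathbb E_{y\sim D_p}f(\chi;y),\qquad \phi(\chi;Y)=\frac1{|Y|}\sum_{y\in Y}f(\chi;y).$$

The remaining notation is collected in Table 1.

**Table 1.** Notation.

| Symbol | Definition |
|---|---|
| $\chi_p^*$ | the minimizer of $\phi_p$ |
| $\psi_p$ | the excess loss $\phi_p-\phi_p(\chi_p^*)$ |
| $\Delta$ | the separation $\min_{p\ne k}\lVert\chi_p^*-\chi_k^*\rVert>0$ |
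| $l_p$ | the fraction of clients in $C_p^*$ |
| $l,\ \bar l$ | $\min_p l_p$ and $\max_p l_p$ |
| $\eta,\ \beta$ | the step size and the momentum coefficient |
| $T,\ n'$ | the number of rounds and the batch size |

## 4. CFL-MGD Algorithm

Theorem 1 of [1] concerns gradient averaging with full participation and resampling ([1], Equation (9)). Each client splits its $n=2n'T$ points into batches $\hat Y_i^t,Y_i^t$ of size $n'$, for $0\le t<T$.

In round $t$, client $i$ chooses the index $p$ that minimizes $\phi(\chi_p^t;\hat Y_i^t)$, with ties going to the smallest index. It then computes $g_i^t=\nabla\phi(\chi_p^t;Y_i^t)$. Let $C_p^t$ be the set of clients that choose $p$. Starting from $u_i^0=0$, the updates are

$$u_i^{t+1}=\beta u_i^t+g_i^t,\qquad \chi_p^{t+1}=\chi_p^t-\frac\eta m\sum_{i\in C_p^t}u_i^{t+1}.\tag{1}$$

The pseudocode in [1] also averages the buffers within each $C_p^t$, although the analysis there omits this step. Appendix B covers that variant.

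## 5. Theoretical Guarantees

We use the assumptions of [1], for every $p\in[P]$ and every $\chi$.

**Assumption 1.** *(Smoothness): $\nabla\phi_p$ is $L$-Lipschitz.*

**Assumption 2.** *(Strong convexity): $\phi_p$ is $\mu$-strongly convex.*

**Assumption 3.** *(Boundedness): For $y\sim D_p$, $\mathbb E(f(\chi;y)-\phi_p(\chi))^2\le\sigma^2$ and $\mathbb E\|\nabla f(\chi;y)-\nabla\phi_p(\chi)\|^2\le v^2$.*

**Assumption 4.** *(Initialization): $\|\chi_p^0-\chi_p^*\|\le\frac14\sqrt{\mu/L}\,\Delta$ and $\|\chi_p^*\|\le R$.*

**Assumption 5.** *(Unbiasedness): For $y\sim D_p$, $\mathbb E\nabla f(\chi;y)=\nabla\phi_p(\chi)$.*

Here $R$ is the constant implicit in the condition $\|\chi_p^*\|\lesssim1$ of [1]. The lower bounds on $n'$ assumed there are not needed. Given $\rho_0>0$, set

$$\rho=\frac{16L}{\mu l}\rho_0,\qquad T=\max\left\{0,\left\lceil\frac8{\eta l\mu}\log\frac\Delta{2\rho}\right\rceil\right\}.\tag{2}$$

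**Theorem 1.** *Under Assumptions 1–5, let $\beta\in[0,1)$, $\lambda\in(0,1)$ and $0<\eta\le1/L$ satisfy*

$$\eta L\bar l\le\frac{1-\beta^2}{1+\beta^2},\tag{3}$$

*and let*

$$\rho_0\ge\frac{2v}{L\sqrt{\lambda(1-\beta^2)mn'}}+\frac{1800P\sigma^2}{\lambda(1-\beta)\mu^2\Delta^3n'}.\tag{4}$$

*Then, with probability at least $1-\lambda$,*

$$\|\chi_p^t-\chi_p^*\|\le\frac\Delta3e^{-\eta l\mu t/8}\qquad\text{for all }p\in[P]\text{ and }0\le t\le T.\tag{5}$$

*In particular, $\|\chi_p^T-\chi_p^*\|\le\rho$ for all $p$.*

Appendix A derives Theorem 1 from the three lemmas below. We first deduce the published theorem. It takes $\eta=1/L$, positive numbers $\lambda_0,\dots,\lambda_4$ with

$$\lambda=\lambda_0+P\lambda_1+2\lambda_2+\lambda_3+P\lambda_4+4e^{-clm}<1,$$

and

$$\begin{aligned}\rho_0={}&\frac{2v}{\lambda_0L\sqrt{lmn'}}+\frac{c_1\sigma^2}{\mu^2\lambda_2\Delta^4n'}+\frac{c_2v\sigma\sqrt P}{\lambda_1\mu L\Delta^2n'\sqrt{m\lambda_2}}+\frac{c_3\beta v\sqrt l}{\lambda_3(1-\beta)L\sqrt{mn'}}\\&+c_4l+\frac{c_5\beta\sigma^2}{\mu^2\lambda_2\Delta^4n'}+\frac{c_6\beta\sigma v\sqrt P}{\lambda_4\mu L\Delta^2n'(1-\beta)\sqrt{m\lambda_2}}.\end{aligned}\tag{6}$$

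The formulas for $\lambda$ and $\rho$ are misprinted in the statement in [1], so we have taken them from its appendices.

**Corollary 1** ([1], Theorem 1)**.** *Under Assumptions 1–5 and with these choices, $\max_p\|\chi_p^T-\chi_p^*\|\le\rho$ holds with probability at least $1-\lambda$ in each of the following cases.*

*(a) $\beta^2\le(1-\bar l)/(1+\bar l)$, $c_1=7200RP^2$, and $c_2,\dots,c_6\ge0$ are arbitrary. Taking $c_2=\dots=c_6=0$ gives $\rho=O(1/\sqrt{mn'}+1/n')$.*

*(b) $\beta\in[0,1)$ is arbitrary, $c_4\ge R/16$, and the other constants are nonnegative.*

**Proof of Corollary 1.** In case (a), the condition on $\beta$ is (3). It implies $1-\beta^2\ge\bar l\ge\max\{l,1/P\}$, and hence $1/(1-\beta)\le2P$. Also $\Delta\le2R$ and $\lambda_0,\lambda_2\le\lambda\le\sqrt\lambda$. The first two terms of (6) therefore dominate those of (4).

In case (b), $\rho\ge16c_4\ge R\ge\Delta/2$. Thus $T=0$, and Assumption 4 gives the bound. □

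**Remark 1.** *Part (b) proves the printed inequality for all $\beta$, but it says nothing about convergence. The substance of the published theorem is its further claim that $\rho=\tilde O(1/\sqrt{mn'}+1/n'+1/(n'\sqrt m))$ with the other parameters fixed, which requires removing $c_4l$. Part (a) proves this claim in a range that includes all $\beta\le1-\bar l$. We do not prove it for every $\beta$ at $\eta=1/L$, because it is then false (Section 6). Theorem 1 gives it for every $\beta<1$ at $\eta=(1-\beta)/L$, with $T$ as in (2). The additional smallness condition (A38) in the proof in [1] is not needed.*

We now set up the lemmas, under the hypotheses of Theorem 1. Write $s=\eta l\mu\le1/2$ and $\theta=e^{-s/8}$. Assumptions 1 and 2 give the standard inequalities

$$\frac\mu2\|\chi-\chi_p^*\|^2\le\psi_p(\chi)\le\frac L2\|\chi-\chi_p^*\|^2,\qquad 2\mu\psi_p\le\|\nabla\phi_p\|^2\le2L\psi_p.\tag{7}$$

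For a client $i\in C_k^*\cap C_p^t$, put

$$h_i^t=\nabla\phi_k(\chi_p^t),\qquad \bar h_i^t=\nabla\phi_k(\chi_k^t),\qquad \xi_i^t=g_i^t-h_i^t.$$

Starting from zero, define the exact momentum and the accumulated noise by

$$z_p^{t+1}=\beta z_p^t+\eta l_p\nabla\phi_p(\chi_p^t),\qquad w_i^{t+1}=\beta w_i^t+\xi_i^t.$$

By linearity, (1) is a heavy-ball step with a sampling error $\zeta_p^t$ and an assignment error $b_p^t$:

$$\chi_p^{t+1}=\chi_p^t-z_p^{t+1}-\zeta_p^t-b_p^t,\tag{8}$$

where

$$\zeta_p^t=\frac\eta m\sum_{i\in C_p^t}w_i^{t+1},\qquad b_p^t=\frac\eta m\sum_{\tau=0}^t\beta^{t-\tau}\Big(\sum_{i\in C_p^t}h_i^\tau-\sum_{i\in C_p^*}\bar h_i^\tau\Big).$$

We measure progress by the energy

$$W_p^t=\left(\frac2\mu\psi_p(\chi_p^t)+\frac{1-\eta l_pL}{\eta l_p\mu}\|z_p^t\|^2\right)^{1/2}.$$

By (7) and Assumption 4, $\|\chi_p^t-\chi_p^*\|\le W_p^t$ and $W_p^0\le\Delta/4$.

Let $\mathcal F_t$ be generated by the batches used before round $t$. Let $E_t\in\mathcal F_t$ be the event that $W_p^\tau\le\Delta/3$ for all $p$ and all $\tau\le t$. Given $\mathcal F_t$, the clients choose independently, and all clients in $C_k^*$ choose $p$ with the same probability $\pi_{kp}^t$. Finally, set

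$$q=\frac{144\sigma^2}{\mu^2\Delta^4n'},\qquad G=\frac\Delta3\sqrt{L\mu}.$$

**Lemma 1.** *On $E_t$, for $k\ne p$,*

$$\|\nabla\phi_k(\chi_k^t)\|\le G,\qquad \pi_{kp}^t\le q,\qquad \pi_{kp}^t\|\nabla\phi_k(\chi_p^t)\|\le2qG.$$

**Proof of Lemma 1.** Put $\varepsilon=\mu\Delta^2/18$. On $E_t$ we have $\psi_k(\chi_k^t)\le\varepsilon$ and $\|\chi_p^t-\chi_k^*\|\ge2\Delta/3$. By (7), $\psi_k(\chi_p^t)=4r\varepsilon$ for some $r\ge1$, and the two gradients have norms at most $G$ and $2\sqrt rG$, respectively.

A client $i\in C_k^*$ chooses $p$ only if $\phi(\chi_p^t;\hat Y_i^t)-\phi(\chi_k^t;\hat Y_i^t)\le0$. Given $\mathcal F_t$, this difference has mean at least $3r\varepsilon$ and variance at most $4\sigma^2/n'$. Chebyshev's inequality gives $\pi_{kp}^t\le q/r^2$. □

**Lemma 2.** *If $Pq\le1$, then*

$$\mathbb E\Big[1_{E_t}\sum_p\|b_p^t\|\Big]\le\frac{5\eta PqG}{1-\beta},\qquad \mathbb E\Big[1_{E_t}\sum_p\|\zeta_p^t\|^2\Big]\le\frac{3\eta^2v^2}{(1-\beta^2)mn'}.$$

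**Proof of Lemma 2.** Let $N_t$ be the number of wrongly assigned clients in round $t$. Lemma 1 gives

$$\mathbb E[1_{E_t}N_t]\le mPq,\qquad \mathbb E\big[1_{E_\tau}\|h_i^\tau-\bar h_i^\tau\|\big]\le3PqG.\tag{9}$$

Each wrongly assigned client enters one cluster and leaves another. Hence, on $E_t$,

$$\sum_p\|b_p^t\|\le\frac\eta m\sum_{\tau=0}^t\beta^{t-\tau}\Big(\sum_i\|h_i^\tau-\bar h_i^\tau\|+2GN_t\Big).$$

Since $E_t\subseteq E_\tau$, the first bound follows from (9).

Given $\mathcal F_t$ and the assignments of round $t$, the $\xi_i^t$ are independent and centered, with second moments at most $v^2/n'$. Thus all the $\xi_i^\tau$ are pairwise orthogonal in $L^2$. So are $w_1^t,\dots,w_m^t$, and

$$\mathbb E\|w_i^t\|^2\le V:=\frac{v^2}{(1-\beta^2)n'}.$$

Put $S_k=\sum_{i\in C_k^*}w_i^t$. Splitting into squared mean and variance gives

$$\mathbb E\Big[\Big\|\sum_{i\in C_p^t}w_i^t\Big\|^2\,\Big|\,\mathcal F_t\Big]\le\Big\|\sum_k\pi_{kp}^tS_k\Big\|^2+\sum_k\pi_{kp}^t\sum_{i\in C_k^*}\|w_i^t\|^2.$$

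On $E_t$ we have $\sum_k\pi_{kp}^t\le1+Pq\le2$. By Cauchy–Schwarz, the first term is then at most $2\sum_k\pi_{kp}^t\|S_k\|^2$. The sum over $p$ is therefore at most $2\sum_k\|S_k\|^2+\sum_i\|w_i^t\|^2$, whose expectation is at most $3mV$ by orthogonality.

The fresh noise $\xi_i^t$ has no cross term and adds at most $mv^2/n'=(1-\beta^2)mV$. Hence the second expectation in the lemma is at most

$$\frac{\eta^2}{m^2}\big(3\beta^2+1-\beta^2\big)mV\le\frac{3\eta^2V}{m}.\qquad\square$$

**Lemma 3.** *For every outcome and all $p$ and $t$,*

$$W_p^{t+1}\le\Big(\theta^2(W_p^t)^2+\frac3s\|\zeta_p^t\|^2\Big)^{1/2}+\sqrt{L/\mu}\,\|b_p^t\|.$$

**Proof of Lemma 3.** We drop the indices. Put $\alpha=\eta l_p$, $a=\alpha L\le1$, $g=\alpha\nabla\phi(\chi)$ and $z'=\beta z+g$. Smoothness gives

$$2\alpha\psi(\chi-z'-\zeta)\le2\alpha\psi(\chi)-2\langle g,z'\rangle+a\|z'\|^2-2\langle g-az',\zeta\rangle+a\|\zeta\|^2.$$

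Here $2\langle g,z'\rangle=\|g\|^2+\|z'\|^2-\beta^2\|z\|^2$. Also $g-az'=(1-a)g-a\beta z$, so convexity of the squared norm yields

$$-2\langle g-az',\zeta\rangle\le\tfrac12\|g-az'\|^2+2\|\zeta\|^2\le\tfrac12\|g\|^2+\tfrac a2\beta^2\|z\|^2+2\|\zeta\|^2.$$

Consequently,

$$2\alpha\psi(\chi-z'-\zeta)+(1-a)\|z'\|^2\le2\alpha\psi(\chi)-\tfrac12\|g\|^2+(1+\tfrac a2)\beta^2\|z\|^2+3\|\zeta\|^2.\tag{10}$$

Since $s\le\alpha\mu\le a$, we have $\theta^2\ge1-\alpha\mu/4\ge1-a/4$. By (7), the first two terms on the right total at most $(1-\alpha\mu/2)\,2\alpha\psi(\chi)\le\theta^2\,2\alpha\psi(\chi)$. By (3), $\beta^2\le(1-a)/(1+a)$, and so

$$(1+\tfrac a2)\beta^2\le(1-\tfrac a4)(1-a)\le\theta^2(1-a).$$

Dividing (10) by $\alpha\mu$ proves the lemma when $b=0$.

Finally, for every $x$, smoothness and (7) give

$$\psi(x-b)\le\psi(x)+\sqrt{2L\psi(x)}\,\|b\|+\tfrac L2\|b\|^2=\big(\sqrt{\psi(x)}+\sqrt{L/2}\,\|b\|\big)^2.$$

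By the triangle inequality in $\mathbb R^2$, subtracting $b$ from the model thus increases the energy by at most $\sqrt{L/\mu}\,\|b\|$. □

## 6. Example and Analysis

The following example shows that the term $c_4l$ cannot be removed for all $\beta$, even without noise or assignment errors.

**Proposition 1.** *Let $\eta=1/L$ and $e^{-1/(4P)}<\beta<1$. There is an instance with $P$ equal clusters, satisfying Assumptions 1–5 for all $\sigma,v>0$, with the following property. If $c_4=0$ and all parameters in (6) other than $n'$ are fixed, then $\|\chi_1^T-\chi_1^*\|>\rho$ with probability one for infinitely many $n'$.*

**Proof of Proposition 1.** Take $d=1$ and $f(\chi;y)=(\chi-y)^2/2$, and let $D_p$ be the point mass at $p/P$. Then $L=\mu=R=1$ and $\Delta=l=1/P$. Start from $\chi_p^0=\chi_p^*+x_0$. While the assignments are correct, all models have the same error $x_t$, where

$$x_{t+1}=(1+\beta-l)x_t-\beta x_{t-1},\qquad x_{-1}=x_0.$$

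Since $(1-\sqrt\beta)^2\le1-\beta<l<(1+\sqrt\beta)^2$, the characteristic roots are nonreal and have modulus $\sqrt\beta$. Thus

$$x_t=Kx_0\beta^{t/2}\cos(\omega t+\omega_0),$$

where $K>0$, $\omega\in(0,\pi)$ and $\omega_0$ do not depend on $x_0$. Choose $x_0=\Delta/(4K)$. Then $|x_t|\le\Delta/4$, so Assumption 4 holds and, by induction, every assignment is correct.

The cosine does not tend to zero, and $\sqrt\beta>e^{-l/8}$. Hence $\limsup_t e^{lt/8}|x_t|=\infty$. On the other hand, (2) gives $\rho\le\frac\Delta2e^{-l(T-1)/8}$ whenever $T\ge1$. As $n'$ increases, $\rho$ tends to zero with successive ratios tending to one, so $T$ takes every large integer value. Therefore $|x_T|>\rho$ infinitely often. □

For equal clusters and $\eta=1/L$, the decaying bound thus holds when $1-\beta\ge1/P$, and it can fail when $1-\beta<1-e^{-1/(4P)}\approx1/(4P)$. For instance, it can fail for $P=2$ and $\beta=0.9$. We do not determine the exact threshold.

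## 7. Conclusions

CFL-MGD is a heavy-ball iteration perturbed by a sampling error and an assignment error. A single weighted sum of these errors controls the whole trajectory. This gives a short proof of the theorem of [1], with its nondecaying term removed in an explicit range of momentum coefficients. Some such restriction is necessary at the step size $1/L$, and a smaller step size removes it.

## Appendix A. Proof of Theorem 1

If $T=0$, then $\rho\ge\Delta/2$ and Assumption 4 suffices. Otherwise $\rho<\Delta/2$. Since (4) gives $\rho\ge\rho_0\ge Pq\Delta$, Lemma 2 applies. Define $M_0=\Delta/4$ and

$$M_{t+1}=M_t+1_{E_t}\sum_p\left(\frac{6\|\zeta_p^t\|^2}{s\Delta\,\theta^{2(t+1)}}+\frac{\sqrt{L/\mu}\,\|b_p^t\|}{\theta^{t+1}}\right).$$

Suppose that $M_T\le\Delta/3$. We claim that $W_p^t\le\theta^tM_t$ for all $p$ and all $t\le T$. This is true at $t=0$. If it is true up to some $t<T$, then $E_t$ occurs, because $M_t$ is nondecreasing in $t$. Divide the inequality of Lemma 3 by $\theta^{t+1}$ and use

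$$\sqrt{M_t^2+A}\le M_t+\frac A{2M_t}\le M_t+\frac{2A}\Delta\qquad(A\ge0).$$

This gives the claim at $t+1$. The claim implies (5), and $\theta^T\Delta/3\le2\rho/3$ by (2).

It remains to bound $\mathbb P(M_T>\Delta/3)$. Comparison with an integral and (2) give

$$\sum_{t=1}^T\theta^{-jt}\le\frac8{js}e^{js(T+1)/8}\le\frac{8e^{js/4}}{js}\Big(\frac\Delta{2\rho}\Big)^j.$$

As $s\le1/2$, this is at most $5\Delta/(s\rho)$ for $j=1$ and at most $2\Delta^2/(s\rho^2)$ for $j=2$. Markov's inequality, Lemma 2 and the identity $s\rho=16\eta L\rho_0$ now yield

$$\begin{aligned}\mathbb P(M_T>\Delta/3)&\le\frac{12}\Delta\,\mathbb E[M_T-M_0]\\&\le\frac{144}{s^2\rho^2}\cdot\frac{3\eta^2v^2}{(1-\beta^2)mn'}+\frac{60}{s\rho}\cdot\frac{5\eta LPq\Delta}{3(1-\beta)}\\&=\frac{27v^2}{16L^2\rho_0^2(1-\beta^2)mn'}+\frac{900P\sigma^2}{\rho_0(1-\beta)\mu^2\Delta^3n'}.\end{aligned}$$

By (4), the last line is at most $27\lambda/64+\lambda/2<\lambda$. □

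## Appendix B. Averaged Momentum Buffers

This appendix is not needed for the results above. Suppose that the server averages the buffers within each $C_p^t$ after every round. We show that Theorem 1 remains true when the two terms of (4) are multiplied by $\sqrt P$ and $2/(1-\beta)$, respectively.

Let $A_t$ be the operator that performs this averaging on arrays $u=(u_i)_{i\in[m]}$. It increases neither $\|u\|_1=\sum_i\|u_i\|$ nor $\|u\|_2^2=\sum_i\|u_i\|^2$. Averaging preserves the sums in (1), so the only change is that $u^{t+1}=A_t(\beta u^t+g^t)$. Write $u^t=\bar u^t+w^t+\delta^t$, where the three arrays start from zero and

$$\bar u^{t+1}=\beta\bar u^t+\bar h^t,\qquad w^{t+1}=A_t(\beta w^t+\xi^t),$$

$$\delta^{t+1}=A_t(\beta\delta^t+h^t-\bar h^t)+(A_t-I)\bar u^{t+1}.$$

Then (8) holds with the same formula for $\zeta_p^t$ and with

$$b_p^t=\frac\eta m\Big(\sum_{i\in C_p^t}(\delta_i^{t+1}+\bar u_i^{t+1})-\sum_{i\in C_p^*}\bar u_i^{t+1}\Big).$$

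Each nonempty $C_p^t$ contributes at most $v^2/n'$ to the conditional expectation of $\|A_t\xi^t\|_2^2$. Hence $\mathbb E\|w^{t+1}\|_2^2\le\beta^2\mathbb E\|w^t\|_2^2+Pv^2/n'$. By Cauchy–Schwarz,

$$\mathbb E\sum_p\|\zeta_p^t\|^2\le\frac{\eta^2}m\mathbb E\|w^{t+1}\|_2^2\le\frac{P\eta^2v^2}{(1-\beta^2)mn'}.\tag{A1}$$

The array $\bar u^{t+1}$ is constant on each true cluster, and on $E_t$ its entries have norm at most $G/(1-\beta)$. Giving each wrongly assigned client the value of the cluster it chose produces an array fixed by $A_t$. Therefore $\|(A_t-I)\bar u^{t+1}\|_1\le4GN_t/(1-\beta)$ on $E_t$.

Unrolling the recursion for $\delta$ and using (9) gives $\mathbb E[1_{E_t}\|\delta^{t+1}\|_1]\le7mPqG/(1-\beta)^2$. Thus

$$\mathbb E\Big[1_{E_t}\sum_p\|b_p^t\|\Big]\le\frac\eta m\,\mathbb E\Big[1_{E_t}\Big(\|\delta^{t+1}\|_1+\frac{2GN_t}{1-\beta}\Big)\Big]\le\frac{9\eta PqG}{(1-\beta)^2}.\tag{A2}$$

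The bounds (A1) and (A2) exceed those of Lemma 2 by factors of at most $P$ and $2/(1-\beta)$. Lemmas 1 and 3 are unchanged, so Appendix A gives the assertion. □
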